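\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Kn}{\overline{K}_n}

\title{On the Limit Laws of Kolmogorov Complexity of\\ Independent Bits with Convergent Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $X_1,X_2,\ldots$ be independent bits with $P(X_i=1)\to p\in(0,1)$. Let $K(X_{1:n})$ be the Kolmogorov complexity of the first $n$ bits, and let $s_n^2$ be the variance of $\log P(X_{1:n})$. For identically distributed bits the complexity is known to be asymptotically Gaussian. Assuming $s_n/\log n\to\infty$, and without assuming that the biases are computable, we determine all possible subsequential limit laws of
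\[
\frac{K(X_{1:n})-\E K(X_{1:n})}{s_n}.
\]
They are exactly the centered laws $g(N)$, where $N$ is standard normal and $g$ is concave, nondecreasing and $1$-Lipschitz. If $p\ne1/2$, only the standard normal law occurs. If $p=1/2$, a single sequence can have all of these laws as limits, and another converges to a reflected half-normal law. The same laws can also be obtained by adding iid noise of any rational rate in $(0,1/2)$ to a suitable fixed binary sequence.
\end{abstract}

\section{Introduction}

\subsection{Motivation and objective}

The Kolmogorov complexity of a string measures how far it can be compressed when any algorithm may be used for decompression.

\begin{definition}
Fix an optimal prefix-free machine. The Kolmogorov complexity $K(x)$ of a binary string $x$ is the least length of an input on which the machine outputs $x$.
\end{definition}

Plain complexity differs from $K$ by $O(\log n)$ on strings of length $n$, so our theorems hold for it as well. Throughout, $\log$ has base $2$ and $X_{1:n}=(X_1,\ldots,X_n)$.

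Austern and Maleki proved a central limit theorem for the complexity of stationary sources that mix fast enough and are well approximated by Markov chains. For independent bits their theorem reads as follows.

\begin{theorem}[\cite{AM}]\label{thm:AM}
If $X_1,X_2,\ldots$ are iid bits, then
\[
\frac{K(X_{1:n})-nH(X_1)}{\sqrt n}\to_d N\big(0,\var(\log P(X_1))\big).
\]
\end{theorem}

For sums of bounded independent variables, identical distribution is not needed for a Gaussian limit. We ask whether it is needed for Kolmogorov complexity. Suppose that the bits are independent and that their laws merely converge. Must the complexity still be Gaussian, and if not, which limit laws can it have?

If the sequence of biases is computable, then $K(X_{1:n})$ is within $O(\log n)$ of $-\log P(X_{1:n})$ in mean, and Lindeberg's theorem settles the matter. In general the biases carry information of their own. Unlike a stationary law, they cannot be learned from empirical frequencies. A short program must decide how much of this information is worth describing, and the best decision depends on the sample. We show that this produces an infinite-dimensional family of limit laws. We identify the family exactly when the limiting bias lies in $(0,1)$ and the fluctuations of $\log P(X_{1:n})$ are large compared with $\log n$.

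\subsection{Related work}

For stationary ergodic sources, complexity per symbol converges to the entropy rate \cite{ZL,Brudno}. Gaussian refinements are known for code lengths \cite{Kont}, for the information content of mixing sources \cite{Haydn}, and for complexity itself \cite{AM}.

Without stationarity, the closest work is that of Posobin and Shen \cite{PS}. They add iid noise to an arbitrary string and find the least possible increase of its complexity, with an error $O(\sqrt n\log^{3/2}n)$. The extreme complexities in a Hamming ball are studied in \cite{VV,KV}. In Shannon theory, Polyanskiy and Verd\'u \cite{PV} prove that the output log-likelihood of an arbitrary code has conditional variance $O(n)$ when the channel has no zero entries. These results do not determine the law of the fluctuations, and we know of no earlier classification of limit laws for $K$.

Our proofs borrow several ideas. Ehrhard's inequality \cite{Ehr} implies that a concave function of a Gaussian vector has the law of a concave nondecreasing function of one Gaussian variable; see \cite{PaV} for applications. We need a local form of this inequality, which we obtain from the arguments of Borell \cite{Borell} and van Handel \cite{vH}. In expected logarithmic loss, some mixture over a class of sources does essentially as well on that class as any given code \cite{Csiszar,Ryabko}. We need such a mixture to be lower semicomputable, and we build it greedily, in the spirit of \cite{LB}. Our examples use random tree codes \cite{WR} and random linear hashing. The effect of one hash is familiar from second-order source coding \cite{Hayashi}.

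\section{Main result}

Let $X_1,X_2,\ldots$ be independent bits with $p_i=P(X_i=1)$, and define
\[
s_n^2\triangleq\var(\log P(X_{1:n}))=\sum_{i=1}^np_i(1-p_i)\log^2\frac{p_i}{1-p_i},
\qquad
\Kn\triangleq\frac{K(X_{1:n})-\E K(X_{1:n})}{s_n}.
\]
For iid bits, $s_n^2$ is $n$ times the variance in Theorem \ref{thm:AM}. By a \emph{limit law} of $\Kn$ we mean a weak limit along a subsequence. We write $N$ for a standard normal variable, $\Phi$ for its distribution function, and $d_W$ for the $L^1$ Wasserstein distance between laws.

Our main examples are noisy copies of a fixed sequence.

\begin{definition}
A sequence $Z$ of independent bits is an admissible noise if the numbers $r_i=P(Z_i=1)$ form a computable sequence, $0<\inf_ir_i\le\sup_ir_i\le1/2$, and the quantity $s_n$ of $Z$ satisfies $s_n/\log n\to\infty$.
\end{definition}

For a fixed $y\in\{0,1\}^{\mathbb N}$, the sum modulo two $X=y\oplus Z$ has independent bits and the same $s_n$ as $Z$. Any constant rational $r_i\in(0,1/2)$ is admissible. So is $r_i=\frac12-\frac14i^{-1/4}$, for which $s_n\asymp n^{1/4}$ and $p_i\to1/2$ whatever $y$ is. We first show that Gaussianity can fail.

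\begin{example}\label{ex:half}
For every admissible noise $Z$ there is a sequence $y$ such that $X=y\oplus Z$ satisfies
\[
\frac{n-K(X_{1:n})}{s_n}\to_d|N|\qquad\text{and}\qquad\Kn\to_d\sqrt{2/\pi}-|N|.
\]
The proof is in Section \ref{sec:examples}.
\end{example}

This process has no memory, all its mixing coefficients vanish, and its log-likelihood has bounded differences, a property called $M$-stability in \cite{AM}. What it lacks is stationarity. Its limit law belongs to the following class.

\begin{definition}
Let $\C$ be the set of laws of the variables $g(N)$, where $g:\R\to\R$ is concave, nondecreasing and $1$-Lipschitz, and $\E g(N)=0$.
\end{definition}

We note three features of this class.
\begin{enumerate}
\item It is compact for $d_W$, by the Arzel\`a--Ascoli theorem.
\item It contains $N(0,\sigma^2)$ for $0\le\sigma\le1$, and each of its members has variance at most $1$.
\item The support of each member is an interval. A member has at most one atom, which lies at the right end of that interval. The centered law of $\min(N,0)$ has such an atom.
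\end{enumerate}

Our first theorem restricts the limit laws. It makes no computability assumption.

\begin{theorem}\label{thm:nec}
Let $X_1,X_2,\ldots$ be independent bits. Suppose that
\begin{enumerate}
\item[$C_1$.] $p_i\to p$ for some $p\in(0,1)$;
\item[$C_2$.] $s_n/\log n\to\infty$, which is automatic when $p\ne1/2$.
\end{enumerate}
If $p\ne1/2$, then $\Kn\to_dN(0,1)$. If $p=1/2$, then $\Kn$ is tight and all of its limit laws belong to $\C$.
\end{theorem}

Condition $C_2$ keeps the scale above the $O(\log n)$ terms by which the usual versions of complexity differ. The theorem gives a simple test for Gaussianity.

\begin{corollary}
Assume $C_1$ and $C_2$, and let $m_n$ be a median of $K(X_{1:n})$. Then $\E K(X_{1:n})\le m_n+o(s_n)$. All limit laws of $\Kn$ are Gaussian, possibly degenerate, if and only if $\E K(X_{1:n})=m_n+o(s_n)$.
\end{corollary}

\begin{proof}
The only median of $g(N)$ is $g(0)$. Along a subsequence on which $\Kn\to_dg(N)$, we therefore have $(m_n-\E K(X_{1:n}))/s_n\to g(0)$. Jensen's inequality gives $g(0)\ge0$, with equality exactly when $g$ is affine.
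\end{proof}

The case $p=1/2$ of Theorem \ref{thm:nec} comes from a uniform statement for finite samples.

\begin{theorem}\label{thm:finite}
For every $\epsilon>0$ there is $\theta>0$ with the following property. If $n\ge2$ and $X_1,\ldots,X_n$ are independent bits with $\max_i|p_i-\frac12|\le\theta$ and $s_n\ge\theta^{-1}\log n$, then the law of $\Kn$ is within $d_W$-distance $\epsilon$ of $\C$.
\end{theorem}

Our last theorem shows that every member of $\C$ is needed.

\begin{theorem}\label{thm:suff}
Let $Z$ be an admissible noise.
\begin{enumerate}
\item[(i)] For every law in $\C$ there are strings $y^{(n)}\in\{0,1\}^n$ such that the variables $\Kn$ formed from $y^{(n)}\oplus Z_{1:n}$ converge to that law in $d_W$.
\item[(ii)] There is one infinite sequence $y$ such that, for $X=y\oplus Z$, every law in $\C$ is a limit law of $\Kn$.
\end{enumerate}
\end{theorem}

Taking $r_i\to1/2$ in Theorem \ref{thm:suff} and applying Theorem \ref{thm:nec} answers our question.

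\begin{corollary}
A law is a limit law of $\Kn$ for some sequence of independent bits satisfying $C_1$ and $C_2$ if and only if it belongs to $\C$.
\end{corollary}

Condition $C_1$ cannot simply be dropped.

\begin{example}\label{ex:slope}
There are $\rho>0$ and independent bits with $p_i\in\{\rho,1/2\}$ and $s_n\asymp\sqrt n$ such that $\Kn\to_dN(0,\sigma^2)$ with $\sigma>1$. The proof is in Section \ref{sec:examples}.
\end{example}

In this example only the bound on the slope of $g$ fails. We do not know whether concavity can also fail when the $p_i$ stay away from $0$ and $1$ but do not converge.

\section{Proof}

\subsection{Background on Kolmogorov complexity}

We use four standard facts \cite{LV}.
\begin{itemize}
\item[(K1)] $\sum_x2^{-K(x)}\le1$. Hence $\E_QK\ge H(Q)$ and $\E_Q[2^{-K}/Q]\le1$ for every law $Q$ on $\{0,1\}^n$.
\item[(K2)] $K$ is the limit of a computable nonincreasing sequence of functions.
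\item[(K3)] If $q\ge0$ has total mass at most $1$ on $\{0,1\}^n$ and is approximated from below by a program of length $\ell$, then $K(x)\le-\log q(x)+O(\ell+\log n)$.
\item[(K4)] Altering or deleting the first $m\ge1$ bits of a string changes $K$ by $O(m)$.
\end{itemize}
We also use two elementary bounds for a random variable $\xi$. The second follows from Jensen's inequality.
\begin{equation}\label{eq:elem}
\E|\xi|\le2a\ \text{ if }\xi\le a\text{ and }\E\xi\ge0;\qquad\qquad\E\xi_+\le\log(1+\E2^\xi).
\end{equation}

The next lemma replaces $K$ by the log-likelihood of a mixture. Only the list of sources must have a short description. An individual source on the list may be very complex.

\begin{lemma}\label{lem:mix}
Fix an integer $c\ge1$. Let $\mathcal M$ be a nonempty finite list of laws on $\{0,1\}^n$, all of whose values are at least $2^{-cn}$. Suppose that a program of length $O(\log n)$ computes the whole list to any required precision. Then there are weights $w_\nu\ge0$ such that $q=\sum_{\nu\in\mathcal M}w_\nu\nu$ satisfies
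\[
\max_{\nu\in\mathcal M}\E_\nu|K+\log q|=O(\log n).
\]
\end{lemma}

\begin{proof}
Let $R$ minimize $\E_R[K+\log R]$ over the convex hull of $\mathcal M$. The minimum is nonnegative by (K1). Differentiating along the segment from $R$ to $\nu$ gives
\begin{equation}\label{eq:proj}
\E_\nu[K+\log R]\ge\E_R[K+\log R]\ge0\qquad(\nu\in\mathcal M).
\end{equation}
The law $R$ may have no short description, and it enters only the analysis of the following algorithm.

Put $w=2^{-cn}$, and start with $q$ equal to the first law on the list. Search for $\nu\in\mathcal M$ with $\E_\nu[K+\log q]<0$. By (K2), if such a $\nu$ exists then one is eventually found. When one is found, replace $q$ by $q+w\nu$ and search again.

At an update, \eqref{eq:proj} gives $\E_\nu\log(R/q)>0$. Moreover $w\nu/q\le1$, and $\log(1+u)\ge u$ on $[0,1]$. Thus the update increases $\E_R\log q$ by
\[
\E_R\log\Big(1+\frac{w\nu}q\Big)\ge w\,\E_\nu\frac Rq\ge w\,2^{\E_\nu\log(R/q)}\ge w.
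\]
After a total weight $t$ has been added, $t-cn\le\E_R\log q\le\log(1+t)$. Hence $t=O(n)$, and there are finitely many updates.

The final $q$ has mass $O(n)$ and is approximated from below by the algorithm. So (K3) gives $K+\log q\le O(\log n)$ at every point. Since no further update occurs, $\E_\nu[K+\log q]\ge0$ for all $\nu$. Now apply \eqref{eq:elem}.
\end{proof}

\subsection{Background information on product and Gaussian measures}

For $x\in\R^n$, let $x^{i\to u}$ be $x$ with its $i$th coordinate replaced by $u$, and let $|x|$ be the Euclidean norm. Put $D_if(x)=\frac12(f(x^{i\to1})-f(x^{i\to-1}))$. The following lemma combines the Efron--Stein inequality and the bounded differences inequality with differences that depend on the point.

\begin{lemma}[{\cite[Chapters 3 and 6]{BLM}}]\label{lem:conc}
Let $X\in\{-1,1\}^n$ have independent coordinates with means $\xi_i$. Then
\[
\var f(X)\le\sum_i(1-\xi_i^2)\,\E(D_if(X))^2.
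\]
If $\sum_i(D_if(x))^2\le v$ for all $x\in\{-1,1\}^n$, then $P(\pm(f(X)-\E f(X))\ge t)\le e^{-t^2/(2v)}$ for $t>0$.
\end{lemma}

The functional form of Ehrhard's inequality assumes a concavity relation for all pairs of points. We will have this relation only for pairs at bounded distance. This is enough, because the stochastic proof of \cite{vH}, which builds on \cite{Borell}, can be arranged so that its two processes stay close.

\begin{lemma}\label{lem:ehr}
Let $f_0,f_1,f_2:\R^n\to[-b,b]$ be $L$-Lipschitz and let $\epsilon\ge0$. Suppose that
\[
f_0\Big(\frac{x+y}2\Big)\ge\frac{f_1(x)+f_2(y)}2-\epsilon\qquad\text{whenever }|x-y|\le2bL.
\]
If $\Gamma$ is a standard Gaussian vector in $\R^n$, then
\[
\Phi^{-1}\big(\E\Phi(f_0(\Gamma))\big)\ge\frac12\sum_{j=1}^2\Phi^{-1}\big(\E\Phi(f_j(\Gamma))\big)-\epsilon.
\]
\end{lemma}

\begin{proof}
Convolution with a common mollifier preserves the hypotheses, so we may assume that the $f_j$ have bounded derivatives of all orders. Let $W$ be a Brownian motion in $\R^n$, and set
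\[
u_j(t,x)=\Phi^{-1}\big(\E\Phi(f_j(x+W_{1-t}))\big),\qquad0\le t\le1.
\]
These functions have bounded derivatives of all orders, and $|u_j|\le b$. The heat equation for $\Phi(u_j)$ becomes
\[
\partial_tu_j+\tfrac12\Delta u_j=\tfrac12u_j|\nabla u_j|^2.
\]

We claim that $|\nabla u_j|\le L$. With $N$ independent of $W$,
\[
\Phi(u_j(t,x))=P\big(N\le f_j(x+W_{1-t})\big),\qquad
\Phi(u_j(t,x'))\le P\big(N-L|x-x'|\le f_j(x+W_{1-t})\big).
\]
By the Neyman--Pearson lemma, translating a set by a vector of length $r$ increases $\Phi^{-1}$ of its standard Gaussian measure by at most $r$. This proves the claim.

Now solve the system
\[
dY_j=dW-\tfrac12u_j(v_j+v_0)\,dt,\quad Y_j(0)=0\quad(j=1,2),\qquad Y_0=\tfrac12(Y_1+Y_2),
\]
where $u_j$ and $v_j=\nabla u_j$ are evaluated at $(t,Y_j(t))$. Its coefficients are bounded and Lipschitz. Each drift has norm at most $bL$, so $|Y_1(1)-Y_2(1)|\le2bL$. By It\^o's formula,
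\begin{align*}
du_j&=v_j\cdot dW-\tfrac12u_j\,v_j\cdot v_0\,dt\qquad(j=1,2),\\
du_0&=v_0\cdot dW+\Big(\tfrac12u_0|v_0|^2-\tfrac14\sum_{j=1}^2u_j\big(v_j\cdot v_0+|v_0|^2\big)\Big)dt.
\end{align*}
Thus $\Theta=u_0-\frac12(u_1+u_2)$ has drift $\frac12|v_0|^2\Theta$, and $\Theta(t)\exp(-\frac12\int_0^t|v_0|^2)$ is a bounded martingale. The hypothesis gives $\Theta(1)\ge-\epsilon$. Hence $\Theta(0)\ge-\epsilon$, which is the assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{sec:finite}

Consider any sequence of instances in which $\max_i|p_i-\frac12|\to0$ and $s_n/\log n\to\infty$. It suffices to show that $\Kn$ converges in $d_W$, along a subsequence, to a law in $\C$. We first approximate $-K$ by a convex function of the bits. We then approximate that function by a nearly convex function of a Gaussian vector, and apply Lemma \ref{lem:ehr}.

\subsubsection{Reduction to a convex function}

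Identify the bits $0,1$ with $-1,1$. For $a\in\R^n$, let $P_a$ be the product law proportional to $e^{a\cdot x}$. Then $X=X_{1:n}$ has law $P_h$, where $h_i=\frac12\ln\frac{p_i}{1-p_i}$. Put $\beta=\max_i|h_i|$ and $S=|h|$. Then
\[
\beta\to0,\qquad(s_n\ln2)^2=\sum_i4p_i(1-p_i)h_i^2=(1+o(1))S^2.
\]
Round each $h_i$ toward zero to a multiple $\hat h_i$ of $n^{-3}$, so that $P_h/P_{\hat h}=1+O(n^{-2})$. Apply Lemma \ref{lem:mix} to the list of all $P_a$ with
\[
a\in n^{-3}\mathbb Z^n,\qquad|a|\le|\hat h|,\qquad\max_i|a_i|\le\max_i|\hat h_i|.
\]
This list contains $P_{\hat h}$ and is specified by $O(\log n)$ bits. We obtain a function
\begin{equation}\label{eq:G}
G(x)=\ln\sum_aw_ae^{a\cdot x}\qquad\text{with}\qquad\E|K(X)\ln2+G(X)|=O(\log n)=o(S).
\end{equation}
Here $w_a\ge0$, and every $a$ in the sum has $|a|\le S$ and $\max_i|a_i|\le\beta$.

The function $G$ is convex on $\R^n$. Let $\langle\cdot\rangle_x$ denote the average over $a$ with probabilities proportional to $w_ae^{a\cdot x}$. Then
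\begin{equation}\label{eq:grad}
\partial_iG(x)=\langle a_i\rangle_x,\qquad\sum_i\langle|a_i|\rangle_x^2\le\langle|a|^2\rangle_x\le S^2.
\end{equation}
Changing one coordinate of $x$ by $r$ multiplies each of these probabilities by a factor in $[e^{-2\beta|r|},e^{2\beta|r|}]$. For $x\in\{-1,1\}^n$ we therefore have $|D_iG(x)|\le e^{4\beta}\langle|a_i|\rangle_x$, and
\begin{equation}\label{eq:DG}
\sum_i(D_iG(x))^2\le e^{8\beta}S^2.
\end{equation}
By Lemma \ref{lem:conc}, we may pass to a subsequence on which $(G(X)-\E G(X))/S$ converges in $d_W$ to a centered variable $\zeta$ with
\begin{equation}\label{eq:tail}
P(\zeta>t)\le e^{-t^2/2}\qquad(t>0).
\end{equation}
By \eqref{eq:G}, $\Kn$ converges to $-\zeta$ in $d_W$. It remains to show that $\zeta$ has the law of $\psi(N)$ with $\psi$ convex, nondecreasing and $1$-Lipschitz. We can then take $g(x)=-\psi(-x)$.

\subsubsection{Approximate convexity in Gaussian coordinates}

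For $\xi\in[-1,1]^n$, let $\tilde G(\xi)=\E G(Y)$, where $Y\in\{-1,1\}^n$ has independent coordinates with means $\xi_i$. Since $\partial_i\tilde G(\xi)=\E D_iG(Y)$, the bound \eqref{eq:DG} gives $|\nabla\tilde G|\le e^{4\beta}S$. We claim that, for an absolute constant $C$ and all $\xi,\xi'\in[-1,1]^n$,
\begin{equation}\label{eq:support}
\tilde G(\xi')\ge\tilde G(\xi)+\lambda(\xi)\cdot(\xi'-\xi)-C\beta S|\xi'-\xi|,\qquad\text{where }\max_i|\lambda_i(\xi)|\le\beta.
\end{equation}

To prove this, couple $Y_i$ monotonically with a sign $Y_i'$ of mean $\xi_i'$, independently over $i$. Then $\E|Y_i'-Y_i|=|\xi_i'-\xi_i|$. Convexity gives
\[
G(Y')\ge G(Y)+\sum_i\partial_iG(Y)(Y_i'-Y_i).
\]
The vector $Y^{i\to0}$ is independent of $(Y_i,Y_i')$, and
\[
|\partial_iG(Y)-\partial_iG(Y^{i\to0})|\le(e^{2\beta}-1)\langle|a_i|\rangle_{Y^{i\to0}}.
\]
Take expectations and put $\lambda_i(\xi)=\E\partial_iG(Y^{i\to0})$. This yields the linear term in \eqref{eq:support}, with an error of at most
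\[
(e^{2\beta}-1)\sum_i|\xi_i'-\xi_i|\,\E\langle|a_i|\rangle_{Y^{i\to0}}
\le(e^{2\beta}-1)e^{2\beta}\,\E\sum_i|\xi_i'-\xi_i|\,\langle|a_i|\rangle_Y
\le C\beta S|\xi'-\xi|.
\]
The last step uses the Cauchy--Schwarz inequality, \eqref{eq:grad}, and $\beta\le1$.

Fix $\delta\in(0,1/2)$. Let $\Gamma,\Gamma'$ be independent standard Gaussian vectors, and realize the bits as
\[
X_i=\operatorname{sign}\big(\Phi^{-1}(p_i)+\sqrt{1-\delta}\,\Gamma_i+\sqrt\delta\,\Gamma_i'\big).
\]
The functions
\[
\phi_i(z)=\E[X_i\mid\Gamma_i=z]=2\Phi\Big(\frac{\Phi^{-1}(p_i)+\sqrt{1-\delta}\,z}{\sqrt\delta}\Big)-1
\]
have first and second derivatives bounded in terms of $\delta$ alone. Since $\Gamma_i$ has a bounded density and $\Phi(1-\Phi)$ is integrable, they also satisfy $\E(1-\phi_i(\Gamma_i)^2)\le C\sqrt\delta$. Define
\[
F(z)=\frac{\tilde G(\phi_1(z_1),\ldots,\phi_n(z_n))-\E G(X)}S,
\]
so that $F(\Gamma)$ is the conditional expectation of $(G(X)-\E G(X))/S$ given $\Gamma$.

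The function $F$ has three properties. First, it is $L_\delta$-Lipschitz, with $L_\delta$ independent of $n$. Second, applying \eqref{eq:support} twice with the base point $\xi_i=\phi_i(z_i)$ gives
\begin{equation}\label{eq:mid}
F(z+v)+F(z-v)-2F(z)\ge-C_\delta\,\beta\Big(\frac{|v|^2}S+|v|\Big)\qquad(z,v\in\R^n).
\end{equation}
Third, we have
\begin{equation}\label{eq:smooth}
\E\Big(\frac{G(X)-\E G(X)}S-F(\Gamma)\Big)^2\le\frac1{S^2}\sum_i\E(1-\phi_i(\Gamma_i)^2)\,\E(D_iG(X))^2\le C\sqrt\delta.
\end{equation}
Here we applied Lemma \ref{lem:conc} conditionally on $\Gamma$, and used \eqref{eq:DG} and the independence of $D_iG(X)$ and $\Gamma_i$.

\subsubsection{Passage to the limit}

Keep $\delta$ fixed, and pass to a further subsequence on which $F(\Gamma)\to_d\zeta_\delta$. The second moments are bounded, so \eqref{eq:smooth} gives $d_W(\zeta_\delta,\zeta)\le C\delta^{1/4}$.

Fix $\tau,b>0$ and real numbers $t_1,t_2$, and put $t_0=(t_1+t_2)/2$. For $j=1,2$, let $f_j$ be $(t_j-F)/\tau$ truncated to $[-3b,b]$. Let $f_0$ be $(t_0-F)/\tau$ truncated to $[-b,b]$. If $f_1(x)$ or $f_2(y)$ equals $-3b$, then their average is at most $-b\le f_0(\frac{x+y}2)$. Otherwise
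\[
\frac{f_1(x)+f_2(y)}2\le\min\Big(b,\ \frac{t_0-\frac12(F(x)+F(y))}\tau\Big).
\]
By \eqref{eq:mid} and $\beta\to0$, the right side is at most $f_0(\frac{x+y}2)+o(1)$, uniformly over $|x-y|\le6bL_\delta/\tau$. Lemma \ref{lem:ehr} therefore applies with $\epsilon=o(1)$.

Take the limit along the subsequence, and then let $b\to\infty$. With $N$ independent of $\zeta_\delta$, we find that
\[
u(t)=\Phi^{-1}\Big(\E\Phi\Big(\frac{t-\zeta_\delta}\tau\Big)\Big)=\Phi^{-1}\big(P(\zeta_\delta+\tau N\le t)\big)
\]
is midpoint concave. It is also a continuous increasing bijection of $\R$. So its inverse is convex. That inverse is the quantile function of $\zeta_\delta+\tau N$ composed with $\Phi$.

Let $\psi$ be the quantile function of $\zeta$ composed with $\Phi$. It is finite and nondecreasing, and $\psi(N)$ has the law of $\zeta$. Let $\delta,\tau\to0$ along a sequence. Then $\zeta_\delta+\tau N\to_d\zeta$, so the convex functions $u^{-1}$ converge to $\psi$ at its continuity points. Thus $\psi$ is convex on a dense set, and, being monotone, it is convex on $\R$.

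Finally, suppose that $\psi$ has a supporting line of slope $c>1$. Then $P(\zeta>t)\ge1-\Phi(t/c+O(1))$, which contradicts \eqref{eq:tail} for large $t$. Hence $\psi$ is $1$-Lipschitz. \qed

\subsection{Proof of Theorem \ref{thm:nec}}

Delete the first $\lfloor\log n\rfloor$ bits of $X_{1:n}$. This changes $K$ and $s_n^2$ by $O(\log n)$, which is negligible by $C_2$. The remaining $p_i$ are uniformly $p+o(1)$. If $p=1/2$, the assertion follows from Theorem \ref{thm:finite} and the compactness of $\C$.

Let $p\ne1/2$, and use the notation of Section \ref{sec:finite} for the remaining bits. We have $h_i=h_*+o(1)$ uniformly, where $h_*=\frac12\ln\frac p{1-p}\ne0$. Apply Lemma \ref{lem:mix} to all $P_a$ for which the coordinates of $a$ are multiples of $n^{-3}$ between $\min_i\hat h_i$ and $\max_i\hat h_i$. We again obtain $G$ with $\E|K(X)\ln2+G(X)|=O(\log n)$, and now
\[
G(x)=h_*\sum_ix_i+G_1(x),\qquad G_1(x)=\ln\sum_aw_a\exp\Big(\sum_i(a_i-h_*)x_i\Big).
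\]
We have $D_iG_1=o(1)$ uniformly, so $\var G_1(X)=o(n)$ by Lemma \ref{lem:conc}. Also
\[
(s_n\ln2)^2\sim4np(1-p)h_*^2\sim\var\Big(h_*\sum_iX_i\Big).
\]
Lindeberg's theorem for $\sum_iX_i$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:suff}}

We return to bits in $\{0,1\}=\mathbb F_2$. For a discrete variable $V$ with law $P_V$, write $\iota(V)=-\log P_V(V)$ for its information content.

A concave function is an infimum of affine functions, and the construction follows this representation. The first lemma below shows that linear hashing takes minima of information contents. The second shows that many rare truncations, made on nested scales, nearly multiply a Gaussian fluctuation by a constant. This supplies the slopes. The string $y^{(n)}$ will be a word of the resulting linear code.

\subsubsection{Two lemmas}

\begin{lemma}\label{lem:hash}
Let $V_1,\ldots,V_J$ be random vectors over $\mathbb F_2$ such that each $V_{j+1}$ is a linear function of $V_j$. Let $0=e_1\le\cdots\le e_J$ be integers, and put $\Lambda=\min_j(\iota(V_j)+e_j)$. Then some linear function $V$ of $V_1$ satisfies $\E2^{|\iota(V)-\Lambda|}\le2J$.
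\end{lemma}

\begin{proof}
Let $V=(M_1V_1,\ldots,M_{J-1}V_{J-1},V_J)$, where the matrix $M_j$ has $e_{j+1}-e_j$ rows. Given $V_j$, the vector $V$ takes at most $2^{e_j}$ values. Hence
\[
\E2^{\iota(V)-\iota(V_j)}\le\E2^{\iota(V,V_j)-\iota(V_j)}\le2^{e_j}.
\]
Summing over $j$ gives $\E2^{\iota(V)-\Lambda}\le J$ for every choice of the matrices.

Now choose the matrices independently and uniformly. Fix the value of $V_1$, and let primes denote an independent copy of the vectors. The event $V'=V$ requires $V_J'=V_J$. If $j$ is the least index with $V_j'=V_j$, then $V'=V$ has probability $2^{-e_j}$ over the matrices. So the average of $2^{-\iota(V)}$ over the matrices is at most
\[
\sum_j2^{-\iota(V_j)-e_j}\le J2^{-\Lambda}.
\]
Some choice of the matrices therefore has $\E2^{\Lambda-\iota(V)}\le J$. Add the two bounds.
\end{proof}

A \emph{truncated forest} of height $d$ consists of finitely many finite rooted trees, with all leaves at height $0$ and all roots at height $d$, together with real constants $c_1,\ldots,c_d$. If there are $B$ leaves, we place independent $N(0,1/B)$ variables $\xi_v$ on them. At a vertex $v$ of height $k\ge1$ we put
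\begin{equation}\label{eq:forest}
\xi_v=\min\Big(c_k,\sum_{w\text{ child of }v}\xi_w\Big).
\end{equation}
Let $\Xi_k$ be the sum of the $\xi_v$ at height $k$. In particular, $\Xi_0$ is standard normal.

\begin{lemma}\label{lem:forest}
Let $T,\Delta>0$, let $d\ge1$, and put $\alpha=\Phi(T)$. There is a truncated forest of height $d$ such that, for $1\le k\le d$,
\[
\var(\Xi_k-\alpha^k\Xi_0)\le3/T^2\qquad\text{and}\qquad\E\Xi_{k-1}-\E\Xi_k\ge\Delta.
\]
\end{lemma}

\begin{proof}
Put $\kappa=\var\min(N,T)$. Gaussian integration by parts gives $\cov(\min(N,T),N)=\alpha$, and the Gaussian Poincar\'e inequality gives $\kappa\le\alpha$. Also
\[
0\le\kappa-\alpha^2=\min_{a\in\R}\var(\min(N,T)-aN)\le\E(N-T)_+^2.
\]
Since $k\kappa^{k-1}\le1/(1-\kappa)\le1/(1-\alpha)$, for every $k\ge1$ we get
\begin{equation}\label{eq:rare}
\kappa^k-\alpha^{2k}\le k\kappa^{k-1}(\kappa-\alpha^2)\le\E[(N-T)^2\mid N>T]\le2/T^2.
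\end{equation}
The last step holds because, given $N>T$, the overshoot $N-T$ is stochastically smaller than an exponential variable of rate $T$.

Start from $\eta_0=N_0=N$. Given the pair $(\eta_{k-1},N_{k-1})$, let $(\eta_k',N_k)$ be the sum of $b_k$ independent copies of it, divided by $\sqrt{b_k}$. Put
\[
\eta_k=\min\Big(\eta_k',\ \E\eta_k'+T\sqrt{\var\eta_k'}\Big).
\]
Let $b_k\to\infty$ with $b_1,\ldots,b_{k-1}$ fixed. The bivariate central limit theorem holds with convergence of second moments, and truncation is Lipschitz. Therefore
\[
\var\eta_k\to\kappa\var\eta_{k-1},\qquad\cov(\eta_k,N_k)\to\alpha\cov(\eta_{k-1},N_{k-1}),\qquad P(\eta_k<\eta_k')\to1-\alpha.
\]
Choosing $b_1,\ldots,b_d$ large in turn, we can ensure for all $1\le k\le d$ that $\E(\eta_k'-\eta_k)>0$ and, by \eqref{eq:rare}, that
\[
\var(\eta_k-\alpha^kN_k)\le\kappa^k-\alpha^{2k}+T^{-2}\le3/T^2.
\]

Take $b$ trees in which each vertex of height $k$ has $b_k$ children. Let $B_k\ge b$ be the total number of vertices of height $k$, and put $c_k=B_k^{-1/2}(\E\eta_k'+T\sqrt{\var\eta_k'})$. Then $(\Xi_k,\Xi_{k-1},\Xi_0)$ is the sum of $B_k$ independent copies of $(\eta_k,\eta_k',N_k)$, divided by $\sqrt{B_k}$. This gives the variance bound. It also gives $\E\Xi_{k-1}-\E\Xi_k=\sqrt{B_k}\,\E(\eta_k'-\eta_k)$, which exceeds $\Delta$ when $b$ is large.
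\end{proof}

\subsubsection{Construction of the strings}

Fix $g$ as in the definition of $\C$, and fix $\epsilon>0$. For (i) it suffices to find, for every large $n$, a string for which $\Kn$ is within $d_W$-distance $O(\epsilon)$ of $g(N)$.

The minima of finitely many supporting lines at rational points decrease to $g$. So there is
\[
g_0(x)=\min_{j\le J}(a_jx+\gamma_j),\qquad1\ge a_1>\cdots>a_J\ge0,
\]
with $\E|g_0(N)-g(N)|\le\epsilon$. For large $T$ and $\alpha=\Phi(T)$, there are integers $0\le k_1<\cdots<k_J$ with $|\alpha^{k_j}-a_j|\le1-\alpha$. Apply Lemma \ref{lem:forest} with $d=k_J+1$, and with $\Delta$ so large that the numbers $\omega_j=\gamma_j-\E\Xi_{k_j}$ increase in $j$. Then
\begin{equation}\label{eq:target}
\E\Big|\min_j(\Xi_{k_j}+\omega_j)-g_0(\Xi_0)\Big|\le J\Big(\frac{\sqrt3}T+1-\alpha\Big)\le\epsilon,
\end{equation}
provided $T$ was chosen large enough. The forest is now fixed, and implied constants may depend on it.

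Each bit contributes a bounded amount to $s_n^2$. We can therefore cut $Z_{1:n}$ into $B$ consecutive blocks $U_v$, one for each leaf $v$, with $\var\iota(U_v)=s_n^2/B+O(1)$. For any vertex $v$, let $H_v$ be the total entropy of the blocks at or below $v$. Each block has length at least a constant times $s_n^2$, and $\inf_ir_i>0$. Hence $H_v/s_n\to\infty$.

We define $U_v$ at the other vertices by induction on the height $k$. Apply Lemma \ref{lem:hash} with
\[
V_1=(U_w)_{w\text{ child of }v},\qquad V_2=0,\qquad e_2=\lceil H_v+c_ks_n\rceil,
\]
and call the result $U_v$. Put $\hat\xi_v=(\iota(U_v)-H_v)/s_n$. The vectors $U_w$ at a given height are independent, so their information contents add. Consequently
\[
\E\Big|\hat\xi_v-\min\Big(c_k,\sum_{w\text{ child of }v}\hat\xi_w\Big)\Big|=O(1/s_n).
\]
Apply Lemma \ref{lem:hash} once more, with $V_j=(U_v)_{v\text{ of height }k_j}$ and $e_j=\lceil(\omega_j-\omega_1)s_n\rceil$. The result has the form $AZ_{1:n}$ for a binary matrix $A$.

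By Lindeberg's theorem, the $\hat\xi_v$ at the leaves converge jointly to independent $N(0,1/B)$ variables, and their second moments are bounded. The recursion \eqref{eq:forest} is Lipschitz. It follows that
\begin{equation}\label{eq:syn}
\frac{\iota(AZ_{1:n})-H(Z_{1:n})}{s_n}+\omega_1\longrightarrow\min_j(\Xi_{k_j}+\omega_j)\qquad\text{in }d_W.
\end{equation}

We may assume that $A$ has a description of length $O(\log n)$. Indeed, the block boundaries and the offsets $e_j$ are boundedly many integers of size $O(n)$. Given these integers, each use of Lemma \ref{lem:hash} can be replaced by a search for matrices with $\E2^{|\iota(V)-\Lambda|}<2J+1$. The search terminates because the law of $Z$ is computable, and the weaker constant does not affect \eqref{eq:syn}.

Let $Y$ be uniform on $\ker A$ and independent of $Z$. The law of $Y\oplus Z_{1:n}$ is
\[
Q(x)=\frac{P(AZ_{1:n}=Ax)}{|\ker A|}.
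\]
By (K1), (K3) and \eqref{eq:elem}, $\E_Q|K+\log Q|=O(\log n)$. So some $y\in\ker A$ satisfies
\[
\E\big|K(y\oplus Z_{1:n})-\log|\ker A|-\iota(AZ_{1:n})\big|=O(\log n)=o(s_n).
\]
Centering two laws at most doubles their $d_W$-distance. Together with \eqref{eq:target} and \eqref{eq:syn}, this proves (i).

For (ii), list a countable dense subset of $\C$ as $\mu_1,\mu_2,\ldots$, with each element repeated infinitely often. By (i) we can choose lengths $0=n_0<n_1<\cdots$ with $n_{j-1}=o(s_{n_j})$, and strings of length $n_j$ for which $\overline K_{n_j}$ is within $1/j$ of $\mu_j$. Let $y$ agree with the $j$th string at the positions in $(n_{j-1},n_j]$. By (K4), for $X=y\oplus Z$ the distance from $\overline K_{n_j}$ to $\mu_j$ tends to zero. The set of limit laws is closed, so it contains $\C$. \qed

\subsection{Proof of Examples \ref{ex:half} and \ref{ex:slope}}\label{sec:examples}

\begin{proof}[Proof of Example \ref{ex:half}]
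We take $y$ from a tree code whose rate equals the capacity of the noise. Choose computable integers $0=k_0\le k_1\le\cdots$ with $k_j=j-H(Z_{1:j})+O(1)$. A code is a table of bits $c(j,u)$, indexed by $j\ge1$ and $u\in\{0,1\}^{k_j}$. It maps a message $w\in\{0,1\}^{\mathbb N}$ to the sequence $y_j(w)=c(j,w_{1:k_j})$.

Let $w$ consist of fair bits independent of $Z$. Put $X=y(w)\oplus Z$, let $Q_n$ be the law of $X_{1:n}$ for the given table, and define
\[
\Lambda_n=\min_{0\le j\le n}\big(k_j+\iota(Z_{1:j})+n-j\big),\qquad
\Pi_n(c)=\E_{w,Z}\big[2^{\Lambda_n}Q_n(X_{1:n})\big].
\]

First let the table consist of independent fair bits, and fix $w$ and $Z$. The number $Q_n(X_{1:n})$ is the average, over a uniform message $w'$, of the probability of the noise word $X_{1:n}\oplus y_{1:n}(w')$. Let $j\le n$ be maximal with $w'_{1:k_j}=w_{1:k_j}$. A given $j$ has probability at most $2^{-k_j}$. The noise word then agrees with $Z$ in its first $j$ places, and its other $n-j$ bits are independent and fair over the choice of the table. Thus
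\[
\E_cQ_n(X_{1:n})\le\sum_{j=0}^n2^{-k_j-\iota(Z_{1:j})-(n-j)}\le(n+1)2^{-\Lambda_n},
\]
and $\E_c\Pi_n\le n+1$.

We now make the table computable. The sum $\Pi=\sum_{n\ge1}(n+1)^{-3}\Pi_n$ has mean less than $1$, and each $\Pi_n$ is a computable function of finitely many entries. Fix a computable ordering of the entries. The conditional mean of $\Pi$ given the first $r$ entries is computable, since the terms with $n>m$ contribute at most $2^r\sum_{n>m}(n+1)^{-2}$. Choose the entries one at a time, so that the $r$th choice raises this conditional mean by at most $2^{-r}$. The resulting table is computable and has $\Pi_n\le2(n+1)^3$ for all $n$.

For this table, $X_{1:n}$ can be described by $n$, $j$, the prefix $w_{1:k_j}$, a Shannon--Fano codeword for $Z_{1:j}$, and the last $n-j$ bits of $X_{1:n}$. Hence $K(X_{1:n})\le\Lambda_n+O(\log n)$. In the other direction, the bound on $\Pi_n$ and (K1) show that
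\[
\sum_nn^{-5}\,\E_Z\Big[2^{\Lambda_n}Q_n(X_{1:n})+\frac{2^{-K(X_{1:n})}}{Q_n(X_{1:n})}\Big]
\]
has finite mean over $w$. Fix $w$ for which the sum is finite, and put $y=y(w)$. By \eqref{eq:elem}, the positive parts of $\Lambda_n+\log Q_n(X_{1:n})$ and $-\log Q_n(X_{1:n})-K(X_{1:n})$ both have mean $O(\log n)$. We conclude that
\[
\E\Big|K(X_{1:n})-n-\min_{0\le j\le n}\big(\iota(Z_{1:j})-H(Z_{1:j})\big)\Big|=O(\log n).
\]

The variables inside the minimum are partial sums of independent, centered, uniformly bounded terms, with total variance $s_n^2\to\infty$. By the invariance principle, their minimum divided by $s_n$ converges in law to the minimum of Brownian motion on $[0,1]$, which has the law of $-|N|$. Doob's inequality bounds the second moments, so the means converge too.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:slope}]
Let $\rho\in(0,1/2)$ be rational, and choose each $p_i\in\{\rho,1/2\}$ by an independent fair coin. Averaged over this choice, $X_{1:n}$ has the iid law $Q_n$ with parameter $\bar p=\frac14+\frac\rho2$. By (K3), $K\le-\log Q_n+O(\log n)$. By (K1), almost every choice of $(p_i)$ has
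\[
\sum_nn^{-2}\,\E\big[2^{-K(X_{1:n})}/Q_n(X_{1:n})\big]<\infty.
\]
Fix such a choice in which the two values have equal limiting frequencies. By \eqref{eq:elem}, $\E|K(X_{1:n})+\log Q_n(X_{1:n})|=O(\log n)$. Since $\log Q_n(X_{1:n})$ is affine in $\sum_iX_i$, Lindeberg's theorem gives $\Kn\to_dN(0,\sigma^2)$ with
\[
\sigma^2=\frac{\big(\rho(1-\rho)+\frac14\big)\log^2\frac{1-\bar p}{\bar p}}{\rho(1-\rho)\log^2\frac{1-\rho}\rho}.
\]
This tends to infinity as $\rho\to0$.
\end{proof}

\end{document}
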